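# Hash-Amenable Generalized Linear Bandits: Query Length and Lifting Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A hash-amenable bandit algorithm finds its next arm by an inner product search over fixed features of the arms. With the $d$ original features, Thompson sampling has regret $\tilde O(d^{3/2}\sqrt T)$. With all quadratic features, a quadratic exploration bonus has regret $\tilde O(d\sqrt T)$, but the search takes place in dimension about $d^2/2$. This paper asks what can be achieved in between when the arm sets change adaptively, and gives two answers.

First, we allow any fixed score function, provided each query has $b$ bits. For $b$ between roughly $d$ and $d^2$, the optimal regret is $\tilde\Theta(d^2\sqrt{T/b})$. Consequently, at finite precision, every feature map that supports minimax regret has dimension $\tilde\Omega(d^2)$.

Second, compressing the quadratic features cannot realize this tradeoff. For every fixed $\varepsilon>0$, any $(1-\varepsilon)d^2/2$ quadratic features force regret $\tilde\Omega(d^{3/2}\sqrt T)$, even with exact arithmetic and many searches per round.

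## 1 Introduction

This paper studies the size of the search problem that a generalized linear bandit (GLB) algorithm has to pose in each round. At time $t$ there is a set of arms $\mathcal X_t\subseteq\mathbb R^d$, and pulling $x_t\in\mathcal X_t$ yields a noisy reward with mean $\mu(x_t^\top\theta^*)$. When $\mathcal X_t$ is too large to scan, the learner hands a query $q_t$ to a search routine, which returns
$$\arg\max_{x\in\mathcal X_t}\ \langle q_t,\phi(x)\rangle .$$
The feature map $\phi:\mathbb R^d\to\mathbb R^D$ is fixed in advance so that arms can be hashed. Jun, Bhargava, Nowak and Willett [1] call such algorithms *hash-amenable*. The search time of their construction is proportional to $D$.

They propose two such algorithms. GLOC-TS is a form of Thompson sampling [2, 3] with $\phi(x)=x$ and regret $\tilde O(d^{3/2}\sqrt T)$. QGLOC uses the *quadratic lift* $\phi(x)=[x;\mathrm{vec}(xx^\top)]$ and has regret $\tilde O(d^{5/4}\sqrt T)$. For linear rewards, Hung et al. [4] later obtained the minimax rate $\tilde O(d\sqrt T)$ from a quadratic bonus; see also Oh and Lee [5]. Thus a factor of $\sqrt d$ in regret can be saved at the price of a factor of $d$ in the search.

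*Is the $d^2$-dimensional search necessary, and how much regret can a smaller one save?*

We measure the size of a search in two ways, and the answers differ.

The first measure is the number $b$ of bits in a query. Here we allow any fixed score $F(q,x)$ in place of the inner product. In Section 3 we show that the optimal regret with $N$ arms per round is
$$\tilde\Theta\left(d\sqrt{T\left(1+\frac{d\min\{d,\log N\}}{b}\right)}\right).$$
A low-rank sketch of the QGLOC bonus attains this rate. The main contribution is the lower bound, which assumes nothing about $F$ beyond measurability and so covers every feature map.

The second measure is the dimension $D$. The tradeoff above suggests keeping some of the quadratic monomials, or projecting $\mathrm{vec}(xx^\top)$ to fewer dimensions. In Section 4 we show that every such compression fails. Once any constant fraction of the $d(d+1)/2$ quadratic dimensions is lost, the regret returns to the Thompson sampling rate. Table 1 collects the results.

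| Search | Regret | Reference |
|---|---|---|
| $\phi(x)=x$ | $\tilde O(d^{3/2}\sqrt T)$ | [1, 2] |
| Full quadratic lift | $\tilde O(d\sqrt T)$ | [4] |
| Best score with $b$-bit queries, $d\lesssim b\lesssim d^2$ | $\tilde\Theta(d^2\sqrt{T/b})$ | Corollary 1 |
| Any $\phi$ at finite precision, $d\le D\le d^2$ | $\tilde\Omega(d^2\sqrt{T/D})$ | Corollary 2 |
| Any quadratic $\phi$ with $D\le(1-\varepsilon)d^2/2$ | $\tilde\Omega(d^{3/2}\sqrt T)$ | Theorem 3 |

*Table 1: Regret for adaptively changing arm sets of unrestricted size.*

## 2 Preliminaries

Let $\mathcal B_d$ be the Euclidean unit ball. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|x\|_A=\sqrt{x^\top Ax}$. The orthogonal projection onto a subspace $U$ is $\Pi_U$. A symmetric matrix $P$ is *supported on* $U$ if $P=\Pi_UP\Pi_U$. The letters $c$ and $C$ denote positive absolute constants.

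**Generalized Linear Bandits.** We use the reward model of [1]: $y_t=\mu(x_t^\top\theta^*)+\eta_t$, where $\|\theta^*\|\le S$ and $\eta_t$ is conditionally $R$-sub-Gaussian. The function $\mu$ is continuously differentiable with $0<\kappa\le\mu'\le L$ on $[-S,S]$. We treat $S,R,L,\kappa$ as constants.

Each $\mathcal X_t\subseteq\mathcal B_d$ is finite with at most $N$ arms, and we put
$$n:=\min\{d,\log N\}.$$
The arm sets are *adaptive*, as in [2, 6]. That is, $\mathcal X_t$ may depend on $\theta^*$, on past arms and rewards, and on the environment's own randomness. With $x_{t,*}$ a best arm in $\mathcal X_t$,
$$\mathrm{Regret}_T=\sum_{t=1}^T\mu(x_{t,*}^\top\theta^*)-\mu(x_t^\top\theta^*).$$
All our lower bounds use *Gaussian linear instances*, in which $\mu(z)=z$, $\eta_t\sim\mathcal N(0,1)$ and $\|\theta^*\|\le1$.

**Search-Based Learners.** A *score* is a measurable function $F:\mathcal Q\times\mathbb R^d\to\mathbb R$ fixed before the interaction. It may depend on $d,T,N$. It is a *$b$-bit score* if $|\mathcal Q|\le2^b$.

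An *$F$-learner* accesses the arms only by searching the current arm set. In round $t$ it makes up to $K$ queries, one after another. Query $q$ returns a maximizer of $F(q,\cdot)$ over $\mathcal X_t$, with ties broken by the environment. The learner then pulls one of the returned arms. It may be randomized, and its memory and computation are unlimited. Hash-amenable algorithms are the case $F(q,x)=\langle q,\phi(x)\rangle$.

**Confidence Sets.** Let $\bar V_t=I+\sum_{s\le t}x_sx_s^\top$. We use the following consequence of [1, Theorems 1 and 3]. Whatever rule selects the arms, GLOC with the online Newton step computes estimates $\hat\theta_t$ such that, with probability at least $1-2\delta$,
$$\|\hat\theta_t-\theta^*\|_{\bar V_t}^2\le\beta\qquad(0\le t\le T),\tag{1}$$
for a known $\beta=\Theta(d\log^2(T/\delta))$.

## 3 Generalized Linear Bandits with Short Queries

We first give an algorithm and then show that no score improves on it. Proofs appear in the supplementary material (SM).

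**Sketched QGLOC.** A query is a pair $(\theta,B)\in\mathbb R^d\times\mathbb R^{k\times d}$, and its score is
$$F((\theta,B),x)=\theta^\top x+\|Bx\|^2 .$$
This is an inner product with the quadratic lift, so it is hash-amenable. It has $d(k+1)$ parameters and takes $O(dk)$ operations to evaluate.

> **Algorithm 1 (Sketched QGLOC).** Given $k$ and $\delta$, set $\chi=5(1+n/k)$ and $\gamma=\sqrt{\beta T/(\chi d\log(1+T))}$. For $t=1,\dots,T$:
> 1. Draw $G_t\in\mathbb R^{k\times d}$ with independent standard Gaussian entries.
> 2. Set $B_t=\sqrt{\gamma/k}\;G_t\bar V_{t-1}^{-1/2}$.
> 3. Clip and round each entry of $(\hat\theta_{t-1},B_t)$ to $O(\log(dT/\delta))$ bits, and submit the result as the query.
> 4. Pull the returned arm, and update $\hat\theta_t$ and $\bar V_t$ as in GLOC.

**Theorem 1.** *Let $k\ge8\log(T/\delta)$. Algorithm 1 makes one query of $O(dk\log(dT/\delta))$ bits per round. With probability at least $1-5\delta$,*
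$$\mathrm{Regret}_T=O\left(d\sqrt{(1+n/k)\,T}\,\log^{3/2}(T/\delta)\right).$$

**Lower Bound.** Algorithm 1 spends about $d$ bits on each of $k$ uncertain directions. The next theorem shows that no encoding does substantially better, even with many searches per round.

**Theorem 2.** *Suppose $T\ge Cd^3$, $b\le T^2$ and $n\ge C\log(KT)$. For every $b$-bit score $F$ and every $F$-learner, there is a Gaussian linear instance with at most $N$ arms per round on which*
$$\mathbb E\,\mathrm{Regret}_T\ \ge\ c\,d\sqrt{T\left(1+\frac{dn}{(b+d)\log(KT)}\right)} .$$

The hard arm sets consist of fixed *decoys* near a random subspace, together with one good arm that moves in every round. The decoys reveal little about $\theta^*$. The key step shows that a random subspace comes close to any given large set, with failure probability small enough for a union bound over all $2^b$ queries. Every query then ranks some decoy at least as high as the good arm, with high probability.

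**Corollary 1.** *Under the conditions of Theorem 2, with $K\le T$ and $b\ge Cd\log^2T$, the minimax expected regret over all $b$-bit scores and their learners is $\tilde\Theta\big(d\sqrt{T(1+dn/b)}\big)$.*

**Corollary 2.** *Let $Cd^3\le T\le e^{d/C}$ and $K\le T$. Let $\phi:\mathcal B_d\to\mathbb R^D$ be measurable, with $d\le D\le d^2$. Suppose that either*

1. *each coordinate of a query is stored in $O(\log T)$ bits, or*
2. *$\|\phi\|\le1$, and the search may return any arm whose inner product is within $\zeta\|q\|$ of the maximum, where $\zeta\ge T^{-O(1)}$.*

*Then every learner that uses $\phi$ has worst-case expected regret $\Omega\big(d^2\sqrt{T/D}/\log T\big)$.*

Thus minimax regret requires $D=\tilde\Omega(d^2)$. Even the $d^{5/4}\sqrt T$ guarantee of QGLOC requires $D=\tilde\Omega(d^{3/2})$.

**Discussion.** Theorem 1 combines known ingredients. The treatment of the quadratic bonus follows [1, 4, 5], and estimating an inverse quadratic form by a random projection is familiar from Spielman and Srivastava [7]. Its purpose here is to show that Theorem 2 is tight.

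The Gaussian prior in our lower bounds follows Rusmevichientong and Tsitsiklis [8]. Hiding a long vector behind a ball is the classical obstacle to estimating a diameter by linear optimization; see Brieden et al. [9]. Sampling large sets by random subspaces underlies the lower bounds for the vector-in-subspace communication problem [10, 11]. We prove the version we need from scratch.

## 4 Compressing the Quadratic Lift

The queries of Algorithm 1 are short, but together they span the whole quadratic lift. We now ask whether a smaller feature space can serve. Let every coordinate of $\phi$ be a polynomial of degree at most two. This covers any subset of the monomials and any linear sketch of the lift. Let $\mathcal L(\phi)$ be the space of symmetric matrices spanned by the quadratic parts of the coordinates, so that $\dim\mathcal L(\phi)\le D$.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. Suppose $d\ge2$, $d^{C_\varepsilon}\le T\le e^{d/C_\varepsilon}$, $K\le T$, and*
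$$\dim\mathcal L(\phi)\le(1-\varepsilon)\,d^2/2 .$$
*For every learner that uses exact inner product search over $\phi$ with arbitrary real queries, there is a Gaussian linear instance with finite arm sets on which*
$$\mathbb E\,\mathrm{Regret}_T\ \ge\ c_\varepsilon\,d^{3/2}\sqrt{T/\log T}.$$

The full lift has $d(d+3)/2$ distinct features and gives regret $\tilde O(d\sqrt T)$ by Theorem 1. The linear features alone give $\tilde O(d^{3/2}\sqrt T)$ [2]. So among quadratic feature maps, the optimal exponent of $d$ drops from $3/2$ to $1$ at $D=(1+o(1))d^2/2$.

The proof uses the fact that inner product queries, unlike $b$-bit queries, can be added. We take the decoys to fill an ellipsoid that is thin along a subspace $U$. A query that finds the good arm must be a quadratic form essentially supported on $U$. If every $U$ admits such a form, then sums of these forms nearly fill the space of symmetric matrices.

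**Discussion.** Hamidi and Bayati [12] prove lower bounds for Thompson sampling without variance inflation. Theorems 2 and 3 apply to every learner that uses a given search primitive. Kitamura et al. [13] approximate the optimistic index by an ensemble of linear searches, and ask how large the ensemble must be to match its regret. They work with a fixed arm set. For adaptive arm sets, Theorem 3 with $\phi(x)=x$ shows that even $T$ searches per round do not suffice.

Changing arm sets are necessary for these results. On a fixed arm set, Gopalan [14] attains $O(d\sqrt T)$ regret with one linear search per round. Our proofs also use the fact that earlier arm sets cannot be searched again.

## 5 Future Work

We have determined how regret depends on query length, and located the dimension at which quadratic features begin to help. For general features with $d\ll D\ll d^2$, a gap remains between the lower bound $d^2\sqrt{T/D}$ and the upper bound $d^{3/2}\sqrt T$. We conjecture that the upper bound is the truth, as it is for quadratic features. We also do not know whether the precision assumption in Corollary 2 can be removed.

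---

# Supplementary Material

We use three standard Gaussian facts.

- **(G1)** A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The same holds for the lower tail.
- **(G2)** A $k\times d$ standard Gaussian matrix has norm at most $\sqrt k+\sqrt d+t$, except with probability $e^{-t^2/2}$.
- **(G3)** $\mathbb P(\chi_k^2\le k/4)\le e^{-k/8}$.

## A Proof of Theorem 1

Write $\|x\|_t=\|x\|_{\bar V_{t-1}^{-1}}$ and $F_t(x)=\hat\theta_{t-1}^\top x+\|B_tx\|^2$. The matrix $G_t$ is independent of $\mathcal X_t$ and $\bar V_{t-1}$, and $\sqrt{2\log(T/\delta)}\le\sqrt k/2$. By (G1)–(G3), each of the following fails with probability at most $\delta/T$:

- $\|B_tx_{t,*}\|^2\ge\gamma\|x_{t,*}\|_t^2/4$;
- $\|G_t\|\le\frac32\sqrt k+\sqrt d$;
- $\|G_t\bar V_{t-1}^{-1/2}x\|\le(\frac32\sqrt k+\sqrt{2\log N})\|x\|_t$ for all $x\in\mathcal X_t$.

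Assume that these hold for all $t$, together with (1). This has probability at least $1-5\delta$. The last two events give $\|B_tx\|^2\le\gamma\chi\|x\|_t^2$ on $\mathcal X_t$.

The entries of $\hat\theta_{t-1}$ and $B_t$ are now bounded by a polynomial in $dT/\delta$, and so is $\|B_t\|$. Hence $O(\log(dT/\delta))$ bits per entry preserve $F_t$ on $\mathcal B_d$ to within $1/T$. (We may assume $k\le d+8\log(T/\delta)+1$, since a larger $k$ changes the regret bound only by a constant.)

By (1), every $x$ satisfies
$$|(\hat\theta_{t-1}-\theta^*)^\top x|\le\sqrt\beta\,\|x\|_t\le\frac\gamma4\|x\|_t^2+\frac\beta\gamma .$$
Applying this to $x_{t,*}$ and then to $x_t$ gives
$$x_{t,*}^\top\theta^*\le F_t(x_{t,*})+\frac\beta\gamma\le F_t(x_t)+\frac2T+\frac\beta\gamma\le x_t^\top\theta^*+2\gamma\chi\|x_t\|_t^2+\frac2T+\frac{2\beta}\gamma .$$
The elliptical potential lemma [15, Lemma 11] states that $\sum_t\|x_t\|_t^2\le2d\log(1+T)$. Therefore
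$$\mathrm{Regret}_T\le L\left(6\sqrt{\beta\chi dT\log(1+T)}+2\right).\qquad\blacksquare$$

## B Hiding the Best Arm

Both lower bounds use one reduction. From here on, let
$$p:=10^{-4}/(KT).$$

**Definition 1.** Let $\alpha\ge1/2$. An *$(m,\alpha)$-screen* for a score $F$ consists of a matrix $Z\in\mathbb R^{m\times d}$, a finite nonempty set of decoys $\mathcal D\subseteq\mathcal B_d$, and a random vector $u=u_0+Jg$. Here $J$ is a fixed matrix, $g\sim\mathcal N(0,I_m)$, and $u_0$ has mean zero and is independent of $g$. We require:

- **(S1)** $\|Zx\|\le1$ on $\mathcal D$, $\ ZJ=(\alpha/\sqrt m)I$, $\ \|Zu_0\|\le3\alpha$ almost surely, and $200m^2\|Z\|^2\le T$.
- **(S2)** $\mathbb P(\|u\|>1)\le p$, and for every query $q$,
$$\mathbb P\Big(F(q,u)>\max_{x\in\mathcal D}F(q,x)\Big)\le p .$$

**Lemma 1.** *If $F$ has an $(m,\alpha)$-screen, then every $F$-learner has expected regret at least $\alpha m\sqrt T/16$ on some Gaussian linear instance with at most $|\mathcal D|+1$ arms per round.*

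The idea is to point the good arm along the whitened error of the posterior mean. The arm then has a high reward, yet it is independent of everything the learner has seen.

*Proof.* Let $\sigma^2=m/(64T)$, draw $w\sim\mathcal N(0,\sigma^2I_m)$, and set $\theta^*=Z^\top w$. With $z_s=Zx_s$, define
$$\Sigma_t=\Big(\sigma^{-2}I+\sum_{s<t}z_sz_s^\top\Big)^{-1},\qquad\hat w_t=\Sigma_t\sum_{s<t}y_sz_s,\qquad g_t=\Sigma_t^{-1/2}(w-\hat w_t).$$
Let $u_t=u_{0,t}+Jg_t$, where the $u_{0,t}$ are fresh copies of $u_0$. The environment offers $\mathcal X_t=\mathcal D\cup\{u_t\}$, omitting $u_t$ if $\|u_t\|>1$. It breaks ties in favor of decoys, in a fixed order.

*The reference run.* Consider a second run with the same $w$, noise, $u_{0,t}$ and learner's seed, in which all queries are answered from $\mathcal D$ alone. Until the last step, all quantities refer to this run.

The queries of round $t$ and the arm $x_t$ are determined by the seed and $y_1,\dots,y_{t-1}$. Given these, $w\sim\mathcal N(\hat w_t,\Sigma_t)$. So $g_t$ is conditionally standard Gaussian, and $u_t$ has the conditional law of $u$.

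By (S1), $\operatorname{tr}\Sigma_t^{-1}\le m\sigma^{-2}+T=\frac{65}{64}m\sigma^{-2}$. Jensen's inequality over the eigenvalues gives
$$\operatorname{tr}\Sigma_t\ge\tfrac{64}{65}m\sigma^2,\qquad\operatorname{tr}\Sigma_t^{1/2}\ge0.99\,m\sigma .$$
Hence $\mathbb E\|\hat w_t\|^2=m\sigma^2-\mathbb E\operatorname{tr}\Sigma_t\le m\sigma^2/64$. It follows that
$$\mathbb E\,x_t^\top\theta^*=\mathbb E\,z_t^\top\hat w_t\le\frac{\sigma\sqrt m}{8}\le\frac{\alpha\sigma\sqrt m}4,\qquad\mathbb E\,u_t^\top\theta^*=\frac\alpha{\sqrt m}\,\mathbb E\operatorname{tr}\Sigma_t^{1/2}\ge0.99\,\alpha\sigma\sqrt m .$$

Put $Y=\sum_t(u_t-x_t)^\top\theta^*$ and $Y_0=T\alpha\sigma\sqrt m=\alpha m\sqrt T/8$. We have shown $\mathbb EY\ge0.74\,Y_0$. Each summand of $Y$ is at most $\alpha\|w\|(5+\|g_t\|/\sqrt m)$ in absolute value. Since $\mathbb E\|g\|^4\le3m^2$, the Cauchy–Schwarz and triangle inequalities give $(\mathbb EY^2)^{1/2}\le9Y_0$.

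*The good event.* Let $\mathcal G$ be the event that $\|\theta^*\|\le1$, that every $u_t$ lies in $\mathcal B_d$, and that no query of any round $t$ scores $u_t$ above all decoys. Markov's inequality gives $\mathbb P(\|\theta^*\|>1)\le\|Z\|^2m\sigma^2\le10^{-4}$. Together with (S2), this gives $\mathbb P(\mathcal G^c)\le3\cdot10^{-4}$. Therefore
$$\mathbb E[Y\mathbf 1_{\mathcal G}]\ge\big(0.74-9\sqrt{3\cdot10^{-4}}\big)Y_0\ge Y_0/2 .$$

*The actual run.* On $\mathcal G$, induction over the queries shows that the two runs coincide, so the actual regret is at least $Y$. Regret is nonnegative, and hence $\mathbb E[\mathrm{Regret}_T\mathbf 1\{\|\theta^*\|\le1\}]\ge Y_0/2$. Some fixed $w$ with $\|Z^\top w\|\le1$ attains this bound. $\blacksquare$

## C Proof of Theorem 2 and Corollaries 1 and 2

Let $m=\lfloor d/2\rfloor$ and $\ell=\log(4/p)$. Let $v$ be uniform on the unit sphere $\mathbb S^{m-1}$, and let $g,z\sim\mathcal N(0,I_m)$, all independent. Fix $\rho>0$ and put $a=\sqrt{1+\rho^2}$. Denote by $\nu$ the law of $(v,ag)$. For an $m\times m$ matrix $M$, denote by $\nu_M$ the law of $(v,\rho Mv+z)$.

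The good arm will be drawn from $\nu$ and the decoys from $\nu_M$. The next lemma shows that, for most $M$, the measure $\nu_M$ does not miss a set that is large under $\nu$.

**Lemma 2.** *Let $\nu(A)\ge p$ and $\lambda>0$. If $M$ has independent standard Gaussian entries, then with probability at least $1-e^{-\lambda}$,*
$$\nu_M(A)\ge\exp\big(-13\ell-48\rho^2\ell\,(1+\lambda/m)\big).$$

*Proof.* Let $A_v=\{y:(v,y)\in A\}$ and $\mathcal V=\{v:\mathbb P(ag\in A_v)\ge p/2\}$. The set $\mathcal V$ has measure at least $p/2$. Let $\pi$ be the uniform law conditioned on $\mathcal V$.

*Step 1: $\pi$ is spread out.* Fix a unit vector $e$. Under the uniform law, the even moments of $\sqrt m\,e^\top v$ are at most those of a standard Gaussian. So $\mathbb E\exp(m(e^\top v)^2/4)\le\sqrt2$, and the same expectation under $\pi$ is at most $4/p$. By Jensen's inequality,
$$\mathbb E_\pi vv^\top\preceq(4\ell/m)\,I.\tag{2}$$

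*Step 2: a Lipschitz function.* For $v\in\mathcal V$, define
$$h_v(y)=\mathbb P(y+z\in A_v),\qquad\psi_v(y)=\sqrt{2\log(1/h_v(y))}.$$
We claim that $\psi_v$ is $1$-Lipschitz. This is a standard type of gradient estimate for Gaussian smoothing (cf. [17]), and we include the argument.

If $A_v$ has full measure, then $\psi_v=0$. Otherwise $h_v$ is smooth with values in $(0,1)$, and $\nabla\log h_v(y)=\mathbb E[z\mid y+z\in A_v]$. For a unit vector $e$ and $t>0$, Jensen's inequality gives
$$\mathbb E[e^\top z\mid y+z\in A_v]\le\frac1t\log\frac{e^{t^2/2}}{h_v(y)} .$$
Taking $t=\psi_v(y)$ shows that $\|\nabla\log h_v\|\le\psi_v$. Since $\psi_v\nabla\psi_v=-\nabla\log h_v$, the claim follows.

*Step 3: its mean.* For fixed $v\in\mathcal V$, the vector $\rho Mv+z$ has the law of $ag$. So $\mathbb E_Mh_v(\rho Mv)\ge p/2$, which implies
$$\mathbb P_M\big(\psi_v(\rho Mv)\le\sqrt{2\ell}\big)\ge p/4=e^{-\ell}.$$
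The lower tail in (G1) then forces $\mathbb E_M\psi_v(\rho Mv)\le(1+\rho)\sqrt{2\ell}$.

*Step 4: averaging over $v$.* Let $\Phi(M)=\mathbb E_{v\sim\pi}\psi_v(\rho Mv)$. By Step 2 and (2),
$$|\Phi(M)-\Phi(M')|\le\rho\,\mathbb E_\pi\|(M-M')v\|\le2\rho\sqrt{\ell/m}\;\|M-M'\|_{\mathrm F}.$$
By (G1) and Step 3, with probability at least $1-e^{-\lambda}$,
$$\Phi(M)\le\bar\Phi:=\sqrt{2\ell}\,\big(1+\rho+2\rho\sqrt{\lambda/m}\big).$$
For such $M$, Markov's inequality gives $\psi_v(\rho Mv)\le2\bar\Phi$ with $\pi$-probability at least $1/2$. Hence $\nu_M(A)\ge(p/4)e^{-2\bar\Phi^2}$. Finally, $2\bar\Phi^2\le12\ell(1+\rho^2+4\rho^2\lambda/m)$. $\blacksquare$

**Proof of Theorem 2.** Set
$$\lambda=b+3,\qquad\rho^2=\frac{n}{4800\,\ell\,(1+\lambda/m)} .$$
Identify a pair $(v,y)$ with the arm $x(v,y)=\big(v/2,\ y/(10a\sqrt m)\big)$, padded with a zero if $d$ is odd.

For each query $q$, choose a quantile $\tau_q$ such that
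$$\nu\big(F(q,\cdot)>\tau_q\big)\le p\le\nu\big(F(q,\cdot)\ge\tau_q\big),$$
and let $A_q=\{F(q,\cdot)\ge\tau_q\}$. These sets do not depend on $M$. The hypothesis on $n$ gives $13\ell\le n/100$. By Lemma 2, a union bound over the queries, and (G2), there is a matrix $M$ with
$$\|M\|\le3\sqrt m\qquad\text{and}\qquad\nu_M(A_q)\ge e^{-n/50}\quad\text{for all }q.$$

Draw $N'=\lfloor e^{n/20}\rfloor\le N-1$ independent samples $(v_i,\rho Mv_i+z_i)$ from $\nu_M$. Some $A_q$ is missed with probability at most $2^b\exp(-N'e^{-n/50})$. Some $\|z_i\|$ exceeds $2\sqrt m$ with probability at most $N'e^{-m/2}$. Both bounds are below $1/4$, because $b\le T^2$ and $C\log T\le n\le d$. Fix a sample for which neither happens, and let $\mathcal D$ be its set of arms. Since $\|\rho Mv_i+z_i\|\le5a\sqrt m$, we have $\mathcal D\subseteq\mathcal B_d$.

Let $u=x(v,ag)$, with $u_0=x(v,0)$. Let $Z$ be the linear map given by
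$$Z\,x(v,y)=\frac{y-\rho Mv}{2\sqrt m},$$
ignoring any padded coordinate. We check that this is a screen with $\alpha=a/2$.

For (S1), we have $\|Zx\|\le1$ on $\mathcal D$, $ZJ=(\alpha/\sqrt m)I$, and $\|Zu_0\|\le3\rho/2\le3\alpha$. Also $\|Z\|\le8a$ and $a^2\le d$, so $T\ge Cd^3$ gives the last condition.

For (S2), (G1) gives $\mathbb P(\|u\|>1)\le e^{-m}\le p$. For each $q$, some decoy has score at least $\tau_q$, while the score of $u$ exceeds $\tau_q$ with probability at most $p$.

Lemma 1 now gives regret at least $m\sqrt{(1+\rho^2)T}/32$. Since $\rho^2\ge c\,dn/((b+d)\log(KT))$, the theorem follows. $\blacksquare$

**Proof of Corollary 1.** The lower bound is Theorem 2. For the upper bound, apply Theorem 1 with $\delta=1/T$ and $k$ of order $b/(d\log T)$. $\blacksquare$

**Proof of Corollary 2.** In the first case, the score has $b=O(D\log T)$ bits.

In the second case, take a $(\zeta/2)$-net of the unit sphere in $\mathbb R^D$ with at most $(1+4/\zeta)^D$ points. Answer each query $q$ with an exact maximizer for the net point nearest to $q/\|q\|$. Such answers are permitted, and they turn the learner into one that uses a score with $b=O(D\log T)$ bits.

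In both cases, apply Theorem 2 with $n=d$. $\blacksquare$

## D Proof of Theorem 3

Write $\mathcal L=\mathcal L(\phi)$. In this section, set
$$h=\lceil120/\varepsilon\rceil,\quad m=\lfloor d/h^2\rfloor,\quad r=\lceil\log(8/p)\rceil,\quad k=32hr,\quad s=\frac{15d}{\sqrt T},\quad\Lambda=144d^2 .$$
For $C_\varepsilon$ large enough, the hypotheses imply $k\le m$, $\ e^{-d/2}\le p/4$, and $s\le1/(12\sqrt d)$.

For an $m$-dimensional subspace $U$, let $\Gamma=s\Pi_U+\Pi_{U^\perp}$. The decoys will come from the thin ellipsoid $\Gamma\mathcal B_d$. With $g\sim\mathcal N(0,I_d)$, define
$$v=\frac{\Pi_{U^\perp}g}{4\sqrt d},\qquad y=\frac{\Pi_Ug}{\sqrt k},\qquad\xi=v+y,\qquad u=\Gamma\xi .$$
Except with probability $e^{-d/2}\le p/4$, we have $\|g\|\le2\sqrt d$, and then
$$\|v\|\le1/2,\qquad\|\xi\|^2\le d,\qquad\|u\|\le1.\tag{3}$$

Call $U$ *exposed* if some $f=\langle q,\phi(\cdot)\rangle$ satisfies
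$$\mathbb P\Big(f(u)>\max_{\Gamma\mathcal B_d}f\Big)>p/2 .$$
The theorem follows from two lemmas, proved in Sections D.1 and D.2.

**Lemma 3.** *If $U$ is exposed, then $\mathcal L$ contains a sum $P+H+E$ of symmetric matrices such that*

1. *$P$ is supported on $U$, $\|P\|\le\Lambda$, and $P$ has at least $hr$ eigenvalues that are at least $1/d$;*
2. *$\operatorname{rank}H\le r$ and $\|H\|\le2\Lambda/p^2$;*
3. *$\|E\|\le3s\Lambda$.*

**Lemma 4.** *If every $m$-dimensional subspace is exposed, then $\dim\mathcal L\ge(1-115/h)\,d^2/2$.*

**Proof of Theorem 3.** Since $115/h<\varepsilon$, Lemma 4 provides a subspace $U$ that is not exposed.

We first replace the ellipsoid by a finite set. Constant scores satisfy the second condition of (S2) trivially. After subtracting constants and rescaling, the other scores $f$ range over the unit sphere of a finite-dimensional space. For each of them $f(u)$ has no atoms, because $u$ is a nondegenerate Gaussian vector. So $(f,\tau)\mapsto\mathbb P(f(u)>\tau)$ is continuous, and hence uniformly continuous on compact sets. A sufficiently fine finite net $\mathcal D\subseteq\Gamma\mathcal B_d$ therefore satisfies $\mathbb P(f(u)>\max_{\mathcal D}f)\le p$ for all $f$. Together with (3), this gives (S2).

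Let the columns of $O$ be an orthonormal basis of $U$. Take $Z=O^\top/s$, $J=sO/\sqrt k$ and $u_0=v$. Then $\|Zx\|\le1$ on $\mathcal D$, $\ Zu_0=0$, $\ ZJ=I/\sqrt k$, and $200m^2/s^2\le T$. So (S1) holds with $\alpha=\sqrt{m/k}$. Lemma 1 gives regret at least
$$\frac{m^{3/2}}{16}\sqrt{\frac Tk}\ \ge\ c_\varepsilon\,d^{3/2}\sqrt{\frac T{\log T}}.\qquad\blacksquare$$

### D.1 Proof of Lemma 3

Let $f$ witness that $U$ is exposed, and let $Q_f\in\mathcal L$ be its quadratic part. The polynomial $\tilde f(\xi)=f(\Gamma\xi)$ has quadratic part $\tilde Q=\Gamma Q_f\Gamma$. Let $\xi_*$ maximize $\tilde f$ on $\mathcal B_d$.

The optimality conditions for a quadratic on a ball [16] provide $\lambda\ge0$ such that
$$\mathsf R:=\lambda I-\tilde Q\succeq0,\qquad\nabla\tilde f(\xi_*)=2\lambda\xi_*,\qquad\lambda(1-\|\xi_*\|)=0 .$$
Expanding around $\xi_*$ gives, for all $\xi\in\mathbb R^d$,
$$\Psi(\xi):=\tilde f(\xi)-\tilde f(\xi_*)=\lambda(\|\xi\|^2-1)-(\xi-\xi_*)^\top\mathsf R\,(\xi-\xi_*).\tag{4}$$
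Since $\Psi$ is positive somewhere, $\lambda>0$. Rescale $f$ so that $\lambda=1$. Let $\mathcal E$ be the event that $\Psi(\xi)>0$ and (3) holds. It has probability at least $p/4$.

*Many positive directions in $U$.* Let $Q_U=\Pi_U\tilde Q\Pi_U$, and let $Q_+$ be its positive part. Then $0\preceq Q_+\preceq I$.

Fix $v$ with $\|v\|\le1/2$. The function $y\mapsto\Psi(v+y)-y^\top Q_+y$ is concave on $U$. By (4), it is at most $-1/2$ when $\|y\|\le1/2$. The set where it exceeds $-1/2$ is convex and misses that ball, so it lies in a half-space at distance $1/2$ from the origin. This half-space has probability at most $e^{-k/8}\le p/8$. Since $v$ and $y$ are independent,
$$\mathbb P(y^\top Q_+y>1/2)\ge p/8\ge e^{-r}.$$

The quantity $\sqrt k\,\|Q_+^{1/2}y\|$ is a $1$-Lipschitz function of $g$ with mean at most $\sqrt{\operatorname{tr}Q_+}$. By (G1),
$$\sqrt{\operatorname{tr}Q_+}\ge\sqrt{k/2}-2\sqrt r\ge2\sqrt{hr}.$$
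The eigenvalues of $Q_+$ are at most $1$, and those below $1/d$ contribute less than $1$ to the trace. So at least $4hr-1\ge hr$ eigenvalues of $Q_U$ are at least $1/d$.

*Few very negative directions.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathsf R$. On $\mathcal E$, (4) gives $(\xi-\xi_*)^\top\mathsf R(\xi-\xi_*)\le d$. If $\lambda_j>0$, this confines the coordinates of $\xi$ along the top $j$ eigenvectors to a fixed cube of side $2\sqrt{d/\lambda_j}$.

The covariance of $\xi$ is at least $I/(16d)$, so these coordinates have joint density at most $(16d/2\pi)^{j/2}$. Hence
$$p/4\le\big(4d/\sqrt{\lambda_j}\big)^j .$$
Taking $j=1$ gives $\lambda_1\le2\Lambda/p^2$. Taking $j=r$ gives $\lambda_r\le16e^2d^2\le\Lambda$.

*The decomposition.* Let $\mathsf R_0$ be the part of $\mathsf R$ on its top $r$ eigenvectors. Put $B=\tilde Q+\mathsf R_0=I-(\mathsf R-\mathsf R_0)$, so that $\|B\|\le\Lambda$. With $\Gamma'=s\Gamma^{-1}=\Pi_U+s\Pi_{U^\perp}$,
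$$s^2Q_f=\Gamma'\tilde Q\Gamma'=\underbrace{\Pi_UB\Pi_U}_{P}+\underbrace{(-\Gamma'\mathsf R_0\Gamma')}_{H}+\underbrace{(\Gamma'B\Gamma'-\Pi_UB\Pi_U)}_{E}.$$
The left side lies in $\mathcal L$. Since $P\succeq Q_U$, the first property holds. The second follows from $\|\Gamma'\|\le1$, and the third from $\|E\|\le(2s+s^2)\Lambda$. $\blacksquare$

### D.2 Proof of Lemma 4

We add the matrices of Lemma 3 to build a large family of elements of $\mathcal L$, and then count them.

*Step 1: filling a subspace.* Fix any subspace $W$. We maintain a sum of matrices $P$ supported on $W$, starting from zero. Let $V\subseteq W$ be spanned by the eigenvectors of the current sum whose eigenvalues have absolute value at least $1/(2d)$. Let $V'=W\cap V^\perp$.

While $\dim V'\ge m$, choose an $m$-dimensional $U\subseteq V'$ and add the matrix $P$ that Lemma 3 gives for $U$. We accumulate the corresponding $H$ and $E$ separately. The sum is unchanged on $V$. On $V'$ it equals $P$ plus a matrix of norm less than $1/(2d)$. By Weyl's inequality, $\dim V$ grows by at least $hr$. So the process stops after at most $\dim W/(hr)$ steps.

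At the end, add $\Pi_{V'}$ to the sum of the $P$'s and subtract it from the sum of the $H$'s. This correction has rank less than $m$, and it leaves the total in $\mathcal L$. Call the corrected sum of the $P$'s $P_W$. It is supported on $W$, and all its eigenvalues on $W$ have absolute value at least $1/(2d)$.

*Step 2: one element of $\mathcal L$ for each triangular matrix.* Put
$$\omega=3sd\Lambda=6480\,d^4/\sqrt T,\qquad\eta=200d^2\omega .$$
Split the coordinates into $h$ consecutive blocks of size at most $2d/h$. Let $\mathcal A$ be the set of block lower triangular matrices with identity diagonal blocks whose entries below those blocks are multiples of $\eta$ in $[0,1/(2d)]$.

There are at least $(1-2/h)d^2/2$ free entries. Each takes at least $1/(2d\eta)\ge T^{(1-1/h)/2}$ values, since $T\ge d^{C_\varepsilon}$. Thus
$$\log_T|\mathcal A|\ge(1-3/h)\,d^2/4.\tag{5}$$
Every $A\in\mathcal A$ has $\|A-I\|\le1/2$, so $\|A\|\le3/2$ and $\|A^{-1}\|\le2$.

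Let $A_i$ be the $i$-th block of columns of $A$, and let $W_i$ be its range. Apply Step 1 to $W_1,\dots,W_h$ and add the results. This takes at most $d/(hr)$ steps and $h$ corrections in total. We obtain $Q_A=P_A+H_A+E_A\in\mathcal L$ with $P_A=\sum_iP_{W_i}$ and
$$\|P_A\|\le d\Lambda,\qquad\operatorname{rank}H_A\le\frac dh+hm\le\frac{2d}h,\qquad\|H_A\|\le\frac{d\Lambda}{p^2}\le T^5,\qquad\|E_A\|\le\omega .$$
The bound on $\|H_A\|$ uses $K\le T$.

*Step 3: $P_A$ determines $A$.* Write $P_{W_i}=A_i\Delta_iA_i^\top$. Then $\Delta_i^{-1}=A_i^\top P_{W_i}^{\dagger}A_i$, where $\dagger$ denotes the pseudoinverse. So $P_A=A\Delta A^\top$ with $\Delta$ block diagonal and $\|\Delta^{-1}\|\le5d$.

Suppose $\|P_A-P_{A'}\|\le5\omega$ for some $A,A'\in\mathcal A$. Multiplying by $A'^{-1}$ on the left and $A^{-\top}$ on the right gives
$$\big\|A'^{-1}A\Delta-\Delta'A'^\top A^{-\top}\big\|\le20\omega .$$
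The second term is block upper triangular. The strictly lower block part of the first is $(A'^{-1}A-I)\Delta$. So every entry of $(A'^{-1}A-I)\Delta$ is at most $20\omega$ in absolute value, and
$$\|A-A'\|\le\tfrac32\cdot20d\omega\cdot5d<\eta .$$
Hence $A=A'$.

*Step 4: counting.* We give each $A$ a label in two parts.

For the first part, factor $H_A=XY^\top$, where $X$ and $Y$ have $\lfloor2d/h\rfloor$ columns and norm at most $T^{5/2}$. Round their entries to multiples of $T^{-4}$. The product $\hat H_A$ of the rounded factors is within $3dT^{-3/2}\le\omega$ of $H_A$. There are at most $4d^2/h$ entries with at most $T^7$ values each, so $\hat H_A$ takes at most $T^{28d^2/h}$ values.

For the second part, fix a value of $\hat H_A$. The corresponding matrices $Q_A$ form a subset of $\mathcal L$ with diameter at most $2d\Lambda+4\omega\le\omega/s$. By the volume bound in the normed space $\mathcal L$, this subset can be split into at most
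$$(1+4/s)^{\dim\mathcal L}\le T^{(\dim\mathcal L)/2}$$
cells of diameter at most $\omega$. The second part of the label is the cell that contains $Q_A$.

If $A$ and $A'$ have the same label, then
$$\|P_A-P_{A'}\|\le\|Q_A-Q_{A'}\|+\|H_A-H_{A'}\|+\|E_A-E_{A'}\|\le5\omega ,$$
and Step 3 gives $A=A'$. Comparing the number of labels with (5),
$$\Big(1-\frac3h\Big)\frac{d^2}4\le\frac{28d^2}h+\frac{\dim\mathcal L}2 .$$
This rearranges to $\dim\mathcal L\ge(1-115/h)\,d^2/2$. $\blacksquare$
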